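\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Exact comparison for upper tails of Gaussian series\\ in symmetric norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{Z_n\}$ be independent standard Gaussian random variables. Gao, Liu and Yang showed that the $\ell^1$ norms of $\{a_nZ_n\}$ and $\{b_nZ_n\}$ have equivalent upper tails after scaling when the normalized weights are close, and stated the analogue for $\ell^p$, $p<2$. We ask how far this depends on the norm. The first result is a construction. For $4/3<p<2$ there are families of equivalent symmetric norms on $\ell^p$, with arbitrarily many free parameters, for which the exact comparison holds whenever the product of the ratios of the two extremal vectors converges. So the comparison does not characterize the $\ell^p$ norms. The second result limits such examples. A $2$-concave symmetric norm which satisfies the comparison in every finite dimension is determined by one tail constant per dimension, and in dimension two it is an $\ell^s$ norm.
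\end{abstract}

\noindent\textit{Keywords and phrases}: tail probability, random series, symmetric norm, Monge--Amp\`ere equation

\noindent\textit{AMS 2020 subject classifications}: 60F10; 60G15; 46B45

\section{Introduction}
Let $Z_1,Z_2,\ldots$ be independent standard Gaussian random variables with distribution function $\Phi$, and let $\{e_n\}$ be the unit vectors of a normed sequence space. The upper tail of the norm of the random series $aZ=\sum_na_nZ_ne_n$ is governed at the logarithmic level by
$$\sigma(a)=\sup\{\|az\|:\|z\|_2=1\}.$$
Exact asymptotics for $\ell^p$ norms were found in \cite{DMW}, \cite{Linde} and \cite{Lifshits}. For general smooth norms, Laplace's method gives a constant involving the curvature of the unit sphere at the extremal points (see \cite{PF}), and this constant usually changes with $a$.

In this paper we study the norms for which, nevertheless,
\begin{equation}\label{comp}
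\PP\{\|aZ\|\geq r\sigma(a)\}\sim\PP\{\|bZ\|\geq r\sigma(b)\}\qquad\text{as }r\to\infty.
\end{equation}
Gao, Liu and Yang \cite{GLY}, motivated by the small deviation theorems of \cite{GHT}, proved (\ref{comp}) for the $\ell^1$ norm when $a/\|a\|_2$ and $b/\|b\|_2$ are close. They also stated a version for $\ell^p$, $1\leq p<2$. Their argument starts from a product formula of Lifshits \cite{Lifshits}, which is available because $\|aZ\|_p^p$ is a sum of independent terms. One might therefore expect (\ref{comp}) to single out the $\ell^p$ norms among symmetric norms. We show that this is false, and we bound the supply of counterexamples.

We use the following notation. Operations on sequences are coordinatewise, and $x^{(l)}=(x_1,\ldots,x_l,0,\ldots)$. A \emph{symmetric norm} is a norm on the finitely supported sequences which is invariant under permutations and changes of signs and has $\|e_1\|=1$. It is extended by $\|x\|=\sup_l\|x^{(l)}\|$. It is \emph{$2$-concave} if $\|\sqrt{x^2+y^2}\|^2\geq\|x\|^2+\|y\|^2$ for all $x,y$; for $\ell^p$ this means $p\leq2$. A \emph{weight of length} $n$, $1\leq n\leq\infty$, is a non-increasing non-negative sequence with $n$ positive terms. A non-negative unit vector attaining $\sigma(a)$ is called \emph{extremal}, and is denoted by $z(a)$ when it is unique. For $\ell^p$ with $p<2$ it is proportional to $a^{p/(2-p)}$. In particular, the sequences $a/\|a\|_2$ and $b/\|b\|_2$ in \cite{GLY} are the extremal vectors, and we state our hypothesis in these terms.

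We prove two types of results. The first is an example. For the $\ell^p$ norm and every weight of finite length $n$,
\begin{equation}\label{const}
\PP\{\|aZ\|\geq r\sigma(a)\}\sim C_n[1-\Phi(r)]
\end{equation}
with $C_n=2^n(2-p)^{-(n-1)/2}$. For $4/3<p<2$ and any $m$, we show that every sufficiently small change of $C_2,\ldots,C_m$ is realized by a $2$-concave symmetric norm. For this norm we find the exact tail for all weights in $\ell^p$, and we deduce (\ref{comp}) when $\prod_iz_i(a)/z_i(b)$ converges; see Theorems \ref{main} and \ref{comparison}. We know of no earlier symmetric example other than the $\ell^p$ norms.

The main difficulty is to solve a fully nonlinear equation on simplices of all dimensions at once, with estimates free of the dimension. This is Lemma \ref{key}. We describe the norm by its entropy function, an idea from \cite{Gillespie}, \cite{Kalton} and \cite{OS}. The linearized equation is then that of independent Feller branching diffusions. Deriving Schauder estimates from a semigroup is a known method; see \cite{BP} for these diffusions and \cite{CL} for the Gaussian case. We use a version in which regularity is measured by variances.

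The second result goes in the opposite direction. For a $2$-concave symmetric norm, the comparison in finite dimensions forces (\ref{const}), and the numbers $C_n$ determine the norm; see Theorem \ref{rigid}. Within this class, then, the $C_n$ are the only parameters, and by the first result no finite number of them suffices. We do not determine all sequences $\{C_n\}$ that occur.

\section{Exact comparisons beyond the $\ell^p$ norms}

\subsection{The main results}
For $1\leq p<2$ put $\theta=1/p-1/2$ and $\psi(u)=u^2/2-u^p/p+\theta$. Note that $\psi(u)\asymp(u-1)^2$ on $[0,\infty)$ and $\psi''(1)=2-p$. For $t>0$ define
\begin{equation}\label{Mp}
M_p(t)=e^{-\theta t^2}\EE\exp\{t^{2-p}|Z_1|^p/p\}=\sqrt{2/\pi}\;t\int_0^\infty e^{-t^2\psi(u)}du,
\end{equation}
and let $M_p(0)=1$. Then $M_p(t)\to2/\sqrt{2-p}$ as $t\to\infty$. Bounding $|x|^p$ below by its tangent at $t$ shows that $M_p\geq1$.

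\begin{theorem}\label{main}
Let $4/3<p<2$ and let $m\geq2$ be an integer. There is $\varepsilon>0$ with the following property. If $c_1=1$ and $|c_k-1|\leq\varepsilon$ for $2\leq k\leq m$, then there is a $2$-concave symmetric norm, equivalent to $\|\cdot\|_p$, such that every weight $a\in\ell^p$ of length $n\leq\infty$ has a unique extremal vector, and as $r\to\infty$
\begin{equation}\label{formula}
\PP\{\|aZ\|\geq r\sigma(a)\}\sim c_{n\wedge m}\sqrt{2-p}\,\prod_iM_p(rz_i(a))\cdot[1-\Phi(r)].
\end{equation}
Unless all $c_k$ equal $1$, this norm is not an $\ell^s$ norm for any $s$.
\end{theorem}

\begin{theorem}\label{comparison}
Let $\|\cdot\|$ be a norm from Theorem \ref{main}, or the $\ell^p$ norm with $1\leq p<2$. Let $a,b\in\ell^p$ be weights of the same length. If the length is infinite, assume that
\begin{equation}\label{cond}
\prod_{i=1}^\infty\frac{z_i(a)}{z_i(b)}\quad\text{converges to a limit in }(0,\infty).
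\end{equation}
Then (\ref{comp}) holds.
\end{theorem}

For the $\ell^1$ norm, (\ref{cond}) is strictly weaker than the condition of \cite[Theorem 2.1]{GLY}; see the Appendix.

\subsection{Proofs of Theorem \ref{main} and Theorem \ref{comparison}}
We begin with the link between tails and Laplace transforms.

\begin{lemma}[Lifshits \cite{Lifshits}]\label{Lif}
Let $S$ be the norm of a centered Gaussian vector in a separable Banach space. Assume that the largest variance of a linear functional of norm one is $1$. Then for $1\leq p<2$, as $r\to\infty$,
$$\PP\{S\geq r\}\sim\sqrt{2-p}\;e^{-\theta r^2}\,\EE\exp\{r^{2-p}S^p/p\}\cdot[1-\Phi(r)].$$
\end{lemma}

We recall the reason. Write $\PP\{S\geq r\}=1-\Phi(r-d(r))$. The function $d$ is convex \cite{Ehrhard} and tends to $0$ \cite{Talagrand}. Hence $rd'(r)\to0$, and $\log\PP\{S\geq r\}$ has derivative $-r+o(1)$. Integration by parts and Laplace's method then give
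$$\EE\exp\{r^{2-p}S^p/p\}\sim re^{r^2/p}\PP\{S\geq r\}\sqrt{2\pi/(2-p)}.$$
For the $\ell^p$ norm, $1\leq p<2$, the lemma and independence give (\ref{formula}) with all $c_k=1$.

Let $\mathcal K$ be the cone of finitely supported non-negative sequences. A \emph{face} is the set of its elements with a given support. If $v$ is $C^2$ on each face, put
$$A_v(x)=\big(\sqrt{x_ix_j}\,\partial_{ij}v(x)\big)_{i,j\in\supp x},$$
extended by zeros to an operator on $\ell^2$. Its Hilbert--Schmidt norm is $\|A_v(x)\|_\HS$. For small $\lambda$ let
$$\varphi(\lambda)=\log\Big(1+\frac{p^2\lambda}{(2-p)(1+p\lambda)}\Big).$$

\begin{lemma}\label{key}
Fix $1<p<2$, $m\geq2$, $0<\alpha<1/2$ and $\delta>0$. If $\gamma_1=0$ and $|\gamma_2|,\ldots,|\gamma_m|$ are small enough, there is a function $v$ on $\mathcal K$ which is permutation invariant, homogeneous of degree one, $C^2$ on each face and zero at $e_1$, and has the following properties.
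\begin{itemize}
\item[(i)] $|v(x)|\leq\delta\|x\|_1$ and $\|A_v(x)\|_\HS\leq\delta$. Also $v$ is uniformly continuous on bounded sets for the $\ell^1$ norm.
\item[(ii)] $\tr\varphi(A_v(x))=\gamma_{n\wedge m}$ if $x$ has $n\geq1$ positive terms.
\item[(iii)] Let $0\neq z\in\ell^2_+$. There is $K$ such that for all $i\in\supp z$, and all $\zeta,\zeta'\in\mathcal K$ supported in $\supp z$ and close enough to $z$ in $\ell^2$, we have $|\partial_iv(\zeta^2)|\leq K$ and
$$\|A_v(\zeta^2)-A_v(\zeta'^2)\|_\HS+|\partial_iv(\zeta^2)-\partial_iv(\zeta'^2)|\leq K\|\zeta-\zeta'\|_2^{2\alpha}.$$
The neighborhood does not depend on $i$, and $\partial_i$ is one-sided at a zero coordinate.
\end{itemize}
\end{lemma}

The proof is postponed to Section \ref{keyproof}. By (i), $v$ extends continuously to $\ell^1_+$. By (iii), $A_v$ and the partial derivatives extend as well, and (iii) remains true for infinitely supported $\zeta,\zeta'$.

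\begin{proof}[Proof of Theorem \ref{main}]
Since $p>4/3$, we can fix $\alpha$ with $(2-p)/p<\alpha<1/2$. Take $v$ from Lemma \ref{key} with $\gamma_k=-2\log c_k$ and with $\delta$ sufficiently small, depending only on $p$. Write
$$H(\nu)=\sum_i\nu_i\log\nu_i,\qquad D(y|\mu)=\sum_i\Big(y_i\log\frac{y_i}{\mu_i}-y_i+\mu_i\Big)\geq\|\sqrt y-\sqrt\mu\|_2^2.$$
By (i), the functions $\delta H\pm v$ are convex on $\mathcal K$.

\medskip\noindent\emph{Step 1: the norm.} Put $G=H/p+v$ and define
\begin{equation}\label{norm}
\log\|x\|=\sup_\nu\Big\{\sum_i\nu_i\log|x_i|-G(\nu)\Big\},
\end{equation}
where $\nu$ runs over the finitely supported probability vectors. For $v=0$ this is Gibbs' variational formula for $\|x\|_p$, so $e^{-\delta}\|x\|_p\leq\|x\|\leq e^\delta\|x\|_p$. Clearly $\|x\|$ is symmetric, homogeneous and monotone in $|x|$, with $\|e_1\|=1$ and $\|x\|=\sup_l\|x^{(l)}\|$.

Let $x\neq0$ have finite support. The maximizer $\nu$ in (\ref{norm}) has the same support as $x$, because $G-H/2$ is convex and $H$ has infinite slope at the boundary. As $H-G$ is also convex, the first order condition gives
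$$\tfrac12D(\nu'|\nu)\leq\log\|x\|-\sum_i\nu'_i\log|x_i|+G(\nu')\leq D(\nu'|\nu)$$
for every probability vector $\nu'$ on $\supp x$. By Gibbs' formula, every $x'$ supported in $\supp x$ satisfies
$$\sum_i\nu_i|x_i'/x_i|\leq\frac{\|x'\|}{\|x\|}\leq\Big(\sum_i\nu_i|x_i'/x_i|^2\Big)^{1/2}.$$
The left inequality with $x=|x'|+|x''|$ yields the triangle inequality. The right one with $x=\sqrt{x'^2+x''^2}$ yields $2$-concavity.

We also have
\begin{equation}\label{homog}
\|x\|^p=\|x\|_p^p-\inf_{y\in\ell^1_+}\big\{D(y\,|\,|x|^p)+pv(y)\big\},\qquad x\in\ell^p.
\end{equation}
Indeed, by truncation we may restrict to $y\in\mathcal K$. Then write $y=s\nu$ and optimize in $s$.

\medskip\noindent\emph{Step 2: the extremal vector.} From now on all sequences are supported in $\supp a$. Scale $a$ for the moment so that $a^{1/\theta}$ is a probability vector, and put $J(\nu)=\theta D(\nu|a^{1/\theta})+v(\nu)$. For $\|h\|_2=1$, (\ref{norm}) and truncation give
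$$\log\|ah\|=-\inf_\nu\big\{J(\nu)+\tfrac12D(\nu|h^2)\big\},$$
where $\nu$ runs over all probability vectors. The function $J$ has compact sublevel sets in $\ell^1$, and $J-\frac\theta2D(\cdot|a^{1/\theta})$ is convex. So $J$ has a unique minimizer $z^2$, with $z>0$ on $\supp a$. It follows that $\log\sigma(a)=-J(z^2)$, and that $\|ah\|=\sigma(a)$ exactly when $|h|=z$. Exchanging two terms $z_i<z_j$ with $i<j$ would not increase $J$, so $z=z(a)$ is non-increasing.

Put $\beta_i=\partial_iv(z^2)$. Variations along $e_i-e_j$ show that $2\theta\log z_i-\log a_i+\beta_i$ does not depend on $i$. By Euler's identity, its average with weights $z_i^2$ is $J(z^2)$. Thus
\begin{equation}\label{az}
a_i=\sigma(a)z_i^{2\theta}e^{\beta_i}.
\end{equation}
The $\beta_i$ are bounded, so $\sum_iz_i^{2-p}<\infty$.

Now rescale so that $\sigma(a)=1$. Put $A=A_v(z^2)$ and $\tilde v(y)=v(y)-\sum_i\beta_iy_i$. The function $\zeta\mapsto\tilde v(\zeta^2)$ and its gradient vanish at $z$, and its Hessian is $4A_v(\zeta^2)+2\operatorname{diag}(\partial_iv(\zeta^2)-\beta_i)$. Apply Taylor's formula to finite truncations and pass to the limit by (iii). For some $\kappa>0$ we obtain
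\begin{equation}\label{taylor}
\tilde v(y)=2\langle A\eta,\eta\rangle+O\big(r^{-2\alpha}\|\eta\|_2^{2+2\alpha}\big)\quad\text{if }\sqrt y=rz+\eta,\ \|\eta\|_2\leq2\kappa r.
\end{equation}
Decreasing $\kappa$, we also have $|\tilde v(y)|\leq4\delta\|\eta\|_2^2$ there.

\medskip\noindent\emph{Step 3: change of measure.} Let $\mu_i=(rz_i)^{2-p}|Z_i|^p$. By (\ref{homog}) and (\ref{az}),
$$r^{2-p}\|aZ\|^p/p=\|\mu\|_1/p-U,\qquad U=\inf_y\{D(y|\mu)/p+\tilde v(y)\}.$$
Let $\EE_r$ denote expectation under the product measure with density proportional to $e^{\|\mu\|_1/p}$. The normalizing constant is $e^{\theta r^2}\prod_iM_p(rz_i)$. By Lemma \ref{Lif}, formula (\ref{formula}) amounts to
\begin{equation}\label{goal}
\EE_re^{-U}\to c_{n\wedge m}.
\end{equation}

Put $\xi=\sqrt\mu-rz$. There are $c_0,C>0$, depending only on $p$, such that
\begin{equation}\label{subg}
\EE_re^{c_0\xi_i^2}\leq\exp\{C\min(1,t^{2-p})\},\qquad t=rz_i.
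\end{equation}
For $t\leq1$ this follows from $\xi_i^2\leq t^{2-p}(|Z_i|^p+1)$. For $t\geq1$ it follows because $u=|Z_i|/t$ has density proportional to $e^{-t^2\psi(u)}$, while $\xi_i=t(u^{p/2}-1)$ and $|u^{p/2}-1|\leq|u-1|$. The same representation shows that each $\xi_i$ converges in law to $N(0,p^2/(4(2-p)))$.

The event $\|\xi\|_2\geq\kappa r$ is negligible in (\ref{goal}). It says that $aZ/r$ lies in the closed set
$$\mathcal F=\{x\in\ell^p:\|\,|xe^{-\beta}|^{p/2}-z\|_2\geq\kappa\}.$$
The vectors $aZ/r$ satisfy the large deviation principle with speed $r^2$ and a good rate function, equal to $\|h\|_2^2/2$ at $ah$. We have $\|ah\|^p/p-\|h\|_2^2/2\leq\theta$, with equality only if $|h|=z$, and then $ah\notin\mathcal F$. The supremum of this expression over $\mathcal F$ is attained, so it is less than $\theta$. Varadhan's lemma applies since $p<2$ (see \cite{DS} for both results). It gives
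$$\EE\big[e^{r^{2-p}\|aZ\|^p/p};\,aZ/r\in\mathcal F\big]=o(e^{\theta r^2}),$$
which suffices because $M_p\geq1$.

Suppose next that $\|\xi\|_2\leq\kappa r$. Write $\sqrt y=rz+\eta$, and consider the ball $\|\eta-\xi\|_2\leq\|\xi\|_2$. The function minimized in $U$ is convex in $y$. It is at most $4\delta\|\xi\|_2^2$ at the center of the ball, and at least $(1/2-16\delta)\|\xi\|_2^2$ on its boundary. So the infimum may be restricted to the ball, and $|U|\leq16\delta\|\xi\|_2^2$.

For a self-adjoint operator $T$ of norm at most $2\delta$, define
$$U_T=\inf_y\{D(y|\mu)/p+2\langle T\eta,\eta\rangle\}.$$
Outside the ball, $\|\eta\|_2\leq2\|\eta-\xi\|_2$. So, for every $\xi$, this infimum too may be restricted to the ball, and
\begin{equation}\label{UT}
|U_T|\leq8\|T\|_{\rm op}\|\xi\|_2^2.
\end{equation}

Since $\alpha p>2-p$, we can choose $\tau$ with $1-p/2<\tau<\alpha/(1+\alpha)$. We may assume $32\delta\leq c_0$. Then (\ref{subg}) gives
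$$\EE_r\big[e^{16\delta\|\xi\|_2^2};\,\|\xi\|_2>r^\tau\big]\leq\exp\{-c_0r^{2\tau}/2+O(r^{2-p})\}\to0.$$
If $\|\xi\|_2\leq r^\tau$, the error in (\ref{taylor}) tends to $0$ uniformly on the ball. Consequently
\begin{equation}\label{reduce}
\EE_re^{-U}=(1+o(1))\,\EE_re^{-U_A}+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: the limit.} Suppose that $n=\infty$, and let $A_l=A_v((z^{(l)})^2)$ for large $l\geq m$. Monotonicity of $z$ gives
$$\sum_{i>l}z_i^2\leq z_l^p\sum_iz_i^{2-p}=O(l^{-p/(2-p)}).$$
By (iii), $\|A-A_l\|_{\rm op}\leq Kl^{-\chi}$ for some $K$, where $\chi=\alpha p/(2-p)>1$. Let $P_l$ be the projection on the first $l$ coordinates. Telescoping along $l,2l,4l,\ldots$ yields
$$\pm(A-A_l)\leq\Lambda_l:=2K\sum_{j\geq0}(2^jl)^{-\chi}P_{2^{j+1}l},\qquad\tr\Lambda_l=O(l^{1-\chi}).$$
If $n<\infty$, simply take $l=n$, $A_l=A$ and $\Lambda_l=0$. In both cases $U_A$ lies between the two variables $U_T$ with $T=A_l\pm\Lambda_l$.

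Each such $U_T$ is a sum of independent terms, one for the first $l$ coordinates and one for each $i>l$. By (\ref{UT}), (\ref{subg}) and Jensen's inequality, the terms with $i>l$ contribute a factor $e^{O(\tr\Lambda_l)}$ to $\EE_re^{-U_T}$, uniformly in $r$.

On the first $l$ coordinates, $D(y|\mu)\to2\|\eta-\xi\|_2^2$ locally uniformly in $(\eta,\xi)$. With $T'=P_lTP_l$, the first term therefore tends locally uniformly to
$$\min_\eta\Big\{\frac2p\|\eta-\xi\|_2^2+2\langle T'\eta,\eta\rangle\Big\}=2\langle T'(I+pT')^{-1}\xi,\xi\rangle.$$
Its negative exponential is uniformly integrable, by (\ref{subg}) and (\ref{UT}). Integrating against the Gaussian limit law of $(\xi_1,\ldots,\xi_l)$ gives
$$\exp\{-\tfrac12\tr\varphi(T')\}=\exp\{-\tfrac12\tr\varphi(A_l)+O(\tr\Lambda_l)\}=c_{n\wedge m}e^{O(\tr\Lambda_l)},$$
where we used (ii). Letting $l\to\infty$ if $n=\infty$, and using (\ref{reduce}), we obtain (\ref{goal}).

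Finally, an $\ell^s$ norm equivalent to $\|\cdot\|_p$ has $s=p$, and then (\ref{formula}) holds with all $c_k=1$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comparison}]
By (\ref{formula}), we must show that the product of the ratios $M_p(rz_i(a))/M_p(rz_i(b))$ tends to $1$. Each ratio does, so it is enough to control the tail of the product uniformly in $r$.

Let $L(u)=\log M_p(e^u)$. The first expression in (\ref{Mp}) gives $L''(u)=O(e^{(2-p)u})$ as $u\to-\infty$. Laplace's method for the second expression and its first two derivatives gives $L''(u)=O(e^{-2u})$ as $u\to\infty$. So $L'$ has bounded variation. With $d_i=\log(z_i(a)/z_i(b))$,
$$\sum_{i=l}^{l'}\log\frac{M_p(rz_i(a))}{M_p(rz_i(b))}=\int_0^1\sum_{i=l}^{l'}d_i\,L'\big(\log(rz_i(a)^sz_i(b)^{1-s})\big)\,ds.$$
The argument of $L'$ is monotone in $i$. Summation by parts, as in \cite[Lemma 5]{GHT}, bounds the right side by a constant times $\sup_{k\geq l}|\sum_{i=l}^kd_i|$. By (\ref{cond}), this tends to $0$ as $l\to\infty$.
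\end{proof}

\subsection{Proof of Lemma \ref{key}}\label{keyproof}
We first solve $\tr A_v=f$, and then treat the higher powers of $A_v$ as a perturbation. Constants $C$ depend only on $\alpha$ and $m$, and never on the size of a support.

\medskip\noindent\emph{Step 1: the function space.} For $x\in\mathcal K$, let $N_i$ be independent Poisson variables with means $x_i$. Let $Y_i$ be a sum of $N_i$ standard exponential variables, all independent. Then $\EE_xY_i=x_i$ and $\Var_xY_i=2x_i$. Let $\rho_k(x)$ be the sum of all but the $k-1$ largest terms of $x$. Define
$$\Omega(x)=\sum_k\min\{\rho_k(x)^{1/2},\rho_k(x)^{-\alpha}\},\qquad\omega(x)=\sum_k(1+\rho_k(x))^{-\alpha},$$
both sums being over those $k\leq m$ with $\rho_k(x)>0$. Then $\Omega\leq2\omega\leq2m$ and $\omega(sx)\leq s^{-\alpha}\omega(x)$ for $0<s\leq1$. Moreover,
\begin{equation}\label{om}
\int_0^\infty\Omega(sx)\frac{ds}s\leq C,\quad\int_1^\infty\Omega(sx)\frac{ds}s\leq C\omega(x),\quad\EE_x\omega(Y)^2\leq C\Omega(x)^2.
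\end{equation}
Only the last bound needs an argument. The terms with $\rho_k(x)\leq1$ are handled by $\PP_x\{\rho_k(Y)>0\}\leq\rho_k(x)$. For the others, arrange $x$ in decreasing order and group the indices by their residues modulo $k$. Each group has mass at least $\rho_k(x)/k$, and $\rho_k(Y)$ is at least the smallest of the $k$ group sums of $Y$. Chebyshev's inequality gives
\begin{equation}\label{cheb}
\PP_x\{\rho_k(Y)<\rho_k(x)/(2k)\}\leq8k^2/\rho_k(x),
\end{equation}
which suffices since $2\alpha<1$.

Consider functions $f$ on $\mathcal K$ which are permutation invariant, homogeneous of degree zero, continuous on each face, and zero at sequences with fewer than two positive terms. Let $\|f\|_{\mathcal B}$ be the least $L$ such that
$$|f(x)|\leq L,\qquad\Var_xf(Y)\leq L^2\Omega(x)^2\qquad(x\in\mathcal K).$$
The functions of finite norm form a Banach space $\mathcal B$. By (\ref{cheb}) and the bound on $\PP_x\{\rho_k(Y)>0\}$, it contains $\mathbf 1_{\{\rho_k>0\}}$ for $2\leq k\leq m$.

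\medskip\noindent\emph{Step 2: the linear equation.} For a smooth function $u$ write
$$[u]_k(x)^2=\sum_{i_1,\ldots,i_k}x_{i_1}\cdots x_{i_k}\big(\partial_{i_1\ldots i_k}u(x)\big)^2.$$
Suppose that $g$ is bounded and $u(x)=\EE_xg(N)$. Then $\partial_iu=\EE_x\Delta_ig(N)$, where $\Delta_ig(N)=g(N+e_i)-g(N)$. The Poisson chaos expansion \cite[Chapter 18]{LP} states that
\begin{equation}\label{chaos}
\Var_xg(N)=\sum_{k\geq1}[u]_k(x)^2/k!.
\end{equation}

Let $\|f\|_{\mathcal B}\leq1$. Take $g(N)=\EE[f(Y)\mid N]$, so that $u(x)=\EE_xf(Y)$. Since $g(0)=g(e_i)=0$, we get
\begin{equation}\label{u1}
|u|\leq\min(1,\|x\|_1^2),\quad|\partial_iu|\leq2\min(1,\|x\|_1),\quad[u]_k\leq\sqrt{k!}\,\Omega.
\end{equation}
The laws of $N$ and $N+e_i$ under $\PP_x$ both have density at most $e$ with respect to the law of $N$ under $\PP_{x+e_i}$. Hence $\EE_x(\Delta_ig)^2\leq4e\,\Omega(x+e_i)^2$. Applying (\ref{chaos}) to $\Delta_ig$ gives
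\begin{equation}\label{u2}
|\partial_iu(x)|+[\partial_iu]_1(x)\leq C\omega(x)\qquad\text{if }x_i>0\text{ or }\rho_m(x)>0.
\end{equation}

Define $v=Rf$ by
$$v(x)=-\int_0^\infty u(sx)\frac{ds}{s^2}.$$
This function is permutation invariant, homogeneous of degree one, and zero at $e_1$. By (\ref{u1}), $|v(x)|\leq2\|x\|_1$, and by dominated convergence $v$ is uniformly continuous on bounded sets. The bounds (\ref{om}), (\ref{u1}) and (\ref{u2}) allow differentiation under the integral. So $v$ is $C^2$ on each face, $\|A_v\|_\HS\leq C$, and
\begin{equation}\label{deriv}
\partial_iv(x)=-\int_0^\infty(\partial_iu)(sx)\frac{ds}s,\qquad A_v(x)=-\int_0^\infty A_u(sx)\frac{ds}s.
\end{equation}
The first formula holds for $x$ and $i$ as in (\ref{u2}).

We claim that $\tr A_v=f$. We have $\EE[Y_if(Y)\mid N]=N_ig(N+e_i)$. Given $N\neq0$, the variables $\|Y\|_1$ and $Y/\|Y\|_1$ are independent. Summing over $i$ therefore gives $\sum_iN_i\Delta_ig(N)=0$. Taking expectations, we find $\sum_ix_i(\partial_{ii}u+\partial_iu)=0$, that is, $\tr A_u(sx)=-s\frac d{ds}u(sx)$. Thus $\tr A_v(x)=\lim_{s\to\infty}u(sx)$. This limit is $f(x)$, by the law of large numbers and continuity on the face of $x$.

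Next we check (iii) for $v=Rf$. For the vectors $\zeta$ in (iii), the same indices $k$ occur in $\omega(\zeta^2)$, and the corresponding $\rho_k(\zeta^2)$ are bounded away from $0$. So $\omega(s\zeta^2)\leq Ks^{-\alpha}$, and (\ref{u2}) applies to every $i\in\supp z$. Together with (\ref{u1}), this bounds $\partial_iv$.

In a unit direction supported in $\supp z$, the derivative of $\zeta\mapsto A_u(\zeta^2)$ has Hilbert--Schmidt norm at most $2\sup_{i\in\supp z}[\partial_iu]_1+2[u]_3$. The derivative of $\zeta\mapsto\partial_iu(\zeta^2)$ is at most $2[\partial_iu]_1$ in absolute value. Hence, with $d=\|\zeta-\zeta'\|_2$, both increments in (iii) are at most a constant times
$$\int_0^\infty s^{-\alpha}\min(1,d\sqrt s)\frac{ds}s=Cd^{2\alpha}.$$

\medskip\noindent\emph{Step 3: the nonlinear terms.} We prove that for $k\geq2$
\begin{equation}\label{multi}
\|\tr(A_{Rf_1}\cdots A_{Rf_k})\|_{\mathcal B}\leq C^k\|f_1\|_{\mathcal B}\cdots\|f_k\|_{\mathcal B}.
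\end{equation}
Assume $\|f_j\|_{\mathcal B}\leq1$. By Step 2, only the variance bound remains to be shown. Let $u_j(x)=\EE_xf_j(Y)$, and define the smooth functions
$$w_j(y)=-\int_0^1u_j(sy)\frac{ds}{s^2},\qquad h=\tr(A_{w_1}\cdots A_{w_k}).$$
By (\ref{om}) and (\ref{deriv}), the trace in (\ref{multi}) differs from $h$ by at most $C^k\omega$. By (\ref{om}) again, it is enough to prove
\begin{equation}\label{varh}
\Var_xh(Y)\leq C^k\EE_x\omega(Y)^2.
\end{equation}

Each $w=w_j$ satisfies
\begin{equation}\label{w}
[w]_2\leq C,\qquad[w]_3+[w]_4\leq C\omega,\qquad[\partial_iw]_1\leq C\omega\ \text{ where }y_i>0.
\end{equation}
The first bound follows from (\ref{om}). By (\ref{u1}) and (\ref{u2}), the other three quantities are at most $C\int_0^1s^{-1/2}\omega(sy)\,ds$, and this is at most $C\omega(y)$ because $\alpha<1/2$. Now differentiate
$$h(y)=\sum_{i_1,\ldots,i_k}y_{i_1}\cdots y_{i_k}\,\partial_{i_1i_2}w_1\,\partial_{i_2i_3}w_2\cdots\partial_{i_ki_1}w_k.$$
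When $\partial_i$ falls on $w_j$, the resulting term is at most $C^k[\partial_iw_j]_2$ in absolute value. When it falls on $y_{i_j}$, the bound is $C^k[\partial_iw_{j-1}]_1[\partial_iw_j]_1$, with $w_0=w_k$. So where $y_i>0$,
\begin{equation}\label{dh}
(\partial_ih)^2\leq C^k\sum_j\big([\partial_iw_j]_2^2+\omega^2[\partial_iw_j]_1^2\big).
\end{equation}

Let $\mathcal E$ be a further standard exponential variable. We use, in turn, the Poisson Poincar\'e inequality \cite[Chapter 18]{LP}, Hardy's inequality $\EE(F(\mathcal E)-F(0))^2\leq4\EE F'(\mathcal E)^2$, and size biasing of $N_i$:
\begin{equation}\label{poinc}
\begin{aligned}
\Var_xh(Y)&\leq\sum_ix_i\EE_x\big(h(Y+\mathcal Ee_i)-h(Y)\big)^2\\
&\leq4\sum_ix_i\EE_x\big(\partial_ih(Y+\mathcal Ee_i)\big)^2=4\,\EE_x\sum_iN_i(\partial_ih(Y))^2.
\end{aligned}
\end{equation}

It remains to replace $N_i$ by $Y_i$. Let $\Gamma$ be a gamma variable of shape $q\geq1$. Let $F$ be smooth, and let $W\geq0$ be locally Lipschitz with $tW'(t)\geq-2\alpha W(t)$. Assume that these functions and their derivatives grow at most polynomially. Integration by parts gives $\EE[(\Gamma-q)WF^2]=\EE[\Gamma(WF^2)']$, so
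$$(q-2\alpha)\EE[WF^2]\leq\EE[\Gamma WF^2]+2\EE[\Gamma W|FF'|].$$
Since $2\alpha<1$, Young's inequality yields
\begin{equation}\label{hardy}
q\,\EE[WF^2]\leq C\,\EE\big[W(\Gamma F^2+\Gamma^2F'^2)\big].
\end{equation}
For $N_i\geq1$, apply (\ref{hardy}) to $\Gamma=Y_i$, conditionally on $N$ and on the other coordinates of $Y$. First take $W=y_ly_{l'}$ and $F=\partial_{ill'}w$. Then take $W=\omega^2y_l$ and $F=\partial_{il}w$; this is allowed because $y_i\partial_i\rho_k\leq\rho_k$ almost everywhere on a face. Summing over the indices, we get
\begin{align*}
\EE_x\sum_iN_i[\partial_iw]_2^2&\leq C\,\EE_x\big([w]_3^2+[w]_4^2\big),\\
\EE_x\sum_iN_i\,\omega^2[\partial_iw]_1^2&\leq C\,\EE_x\,\omega^2\big([w]_2^2+[w]_3^2\big),
\end{align*}
with all functions evaluated at $Y$. By (\ref{w}), both right sides are at most $C\EE_x\omega(Y)^2$. With (\ref{dh}) and (\ref{poinc}), this proves (\ref{varh}), and hence (\ref{multi}).

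\medskip\noindent\emph{Step 4: the fixed point.} Write $\varphi(\lambda)=\sum_{k\geq1}\varphi_k\lambda^k$, where $\varphi_1=p^2/(2-p)$. Put $f_0=\sum_{k=2}^m(\gamma_k-\gamma_{k-1})\mathbf 1_{\{\rho_k>0\}}\in\mathcal B$. For $v=Rf$, property (ii) is the equation
$$f=\frac1{\varphi_1}\Big(f_0-\sum_{k\geq2}\varphi_k\tr(A_{Rf}^k)\Big).$$
By (\ref{multi}), on the ball of small radius $t$ in $\mathcal B$ the series has norm $O(t^2)$ and Lipschitz constant $O(t)$. For small $\gamma_k$, the contraction principle gives a solution with $\|f\|_{\mathcal B}=O(\max_k|\gamma_k|)$. By Step 2, $v=Rf$ also satisfies (i) and (iii). \qed

\section{Rigidity of the exact comparison}
We now show that, among $2$-concave symmetric norms, the tail constants are the only freedom that the comparison leaves.

\begin{theorem}\label{rigid}
Let $\|\cdot\|$ be a $2$-concave symmetric norm such that (\ref{comp}) holds for any two weights of the same finite length. Then there are constants $C_n\in[2^n,\infty)$ such that (\ref{const}) holds for all weights of length $n$. Among such norms, the restriction to $\mathbb R^n$ is determined by $C_2,\ldots,C_n$. The restriction to $\mathbb R^2$ is the $\ell^s$ norm with $s=2-16/C_2^2\in[1,2)$.
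\end{theorem}

For instance, the $2$-concave norm $(\|x\|_1+\|x\|_2)/2$ does not satisfy the hypothesis, since it is not an $\ell^s$ norm on $\mathbb R^2$.

\begin{cor}
(a) For $1\leq p<2$, the $\ell^p$ norm is the only $2$-concave symmetric norm which satisfies (\ref{const}) with $C_n=2^n(2-p)^{-(n-1)/2}$ for all weights of finite length.

(b) The norm in Theorem \ref{main} is unique.

(c) Let $4/3<p<2$ and $m\geq2$. There is a symmetric norm which satisfies the conclusion of Theorem \ref{comparison} and equals $\|\cdot\|_p$ on all vectors with fewer than $m$ nonzero terms, but is not an $\ell^s$ norm.
\end{cor}

Parts (a) and (b) follow at once from Theorem \ref{rigid}. For (c), combine it with Theorem \ref{main} for $c_1=\cdots=c_{m-1}=1\neq c_m$.

The proof of Theorem \ref{rigid} uses the strong maximum principle in the following form.

\begin{lemma}[Theorem 9.6 in \cite{GT}]\label{smp}
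Let $\mathcal L=\sum a_{ij}\partial_{ij}+\sum b_i\partial_i$ be locally uniformly elliptic, with locally bounded measurable coefficients, on a connected open subset of $\mathbb R^n$. If $w\in W^{2,n}_{\rm loc}$ satisfies $\mathcal Lw=0$ almost everywhere and attains its maximum in this set, then $w$ is constant.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{rigid}]
Put $F(u)=\|\sqrt u\|$ for $u\in[0,\infty)^n$. The function $F^2$ is superadditive and homogeneous of degree one. Hence $F$ is concave, and $F^2(u+te_i)\geq F^2(u)+t$. In the open orthant $F$ is also locally semiconvex, being a norm composed with a smooth map. So there $F\in C^{1,1}_{\rm loc}$ and $\partial_iF>0$.

For $a\in(0,\infty)^n$ put $q=a^{-2}$ and
\begin{align*}
F^*(q)&=\max_u\{F(u)-\langle q,u\rangle/2\}=\sigma(a)^2/2,\\
g_q(u)&=F^*(q)-F(u)+\langle q,u\rangle/2.
\end{align*}
The function $g_q$ is convex and has minimum $0$. Lemma \ref{Lif} with $p=1$ and the substitution $u=a^2Z^2/r^2$ give
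$$\frac{\PP\{\|aZ\|\geq r\sigma(a)^2\}}{1-\Phi(r\sigma(a))}\sim I_r(q):=\Big(\frac{r^2}{2\pi}\Big)^{n/2}\int_{(0,\infty)^n}e^{-r^2g_q(u)}\prod_i\Big(\frac{q_i}{u_i}\Big)^{1/2}du.$$

We first show that $I_r(q)$ stays bounded as $r\to\infty$. By (\ref{comp}) and symmetry, it is enough to find one such $q$. The function $F^*$ is convex and non-increasing in each variable. By the theorems of Alexandrov and Fubini, we can choose $q$ so that $F^*$ is twice differentiable at $q$, and so that no $q_i$ is the left endpoint of a maximal half-line on which $F^*$ is constant in the $i$th variable.

Then $g_q$ vanishes at $u^*=-2\nabla F^*(q)$. For small $h$,
$$0\leq g_{q+h}(u)\leq g_q(u)+\langle h,u-u^*\rangle/2+K\|h\|_2^2.$$
Hence $g_q(u)\geq\kappa\|u-u^*\|_2^2$ near $u^*$, for some $\kappa>0$. If $u_i^*=0$, then $F^*$ is constant in the $i$th variable to the right of $q_i$, and so also slightly to the left. For small $\kappa$, the inequality $g_{q-2\kappa e_i}\geq0$ then gives $g_q(u)\geq\kappa u_i$. Away from $u^*$, the convex function $g_q$ grows at least linearly. These three bounds show that $I_r(q)=O(1)$.

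Now let $u$ be an interior point at which $F$ is twice differentiable. Take $q=2\nabla F(u)$, so that $g_q(u)=0$. If $D^2F(u)$ were singular, Fatou's lemma would give $I_r(q)\to\infty$. So it is nonsingular, and Laplace's method yields
$$I_r(q)^2\to\frac{\prod_i(q_i/u_i)}{\det(-D^2F(u))}.$$
By (\ref{comp}), this limit is a constant $C_n^2$, and (\ref{const}) holds for all weights of length $n$. We have obtained the Monge--Amp\`ere equation
\begin{equation}\label{MA}
C_n^2\det(-D^2F)=\prod_{i=1}^n\frac{2\partial_iF}{u_i}\qquad\text{almost everywhere in }(0,\infty)^n.
\end{equation}

For $a=q^{-1/2}$ with this $q$, the unit vector $z$ proportional to $\sqrt{qu}$ is extremal and has $n$ positive terms. The convex function $h\mapsto\|ah\|$ is touched from above at $z$ by $\sigma(a)\|h\|_2$, so it has subgradient $\sigma(a)z$ there. Hence $\|ah\|\geq\sigma(a)\sum_iz_i|h_i|$. The $\ell^1$ case of (\ref{const}) now gives $C_n\geq2^n$.

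We prove uniqueness by induction on $n$; the case $n=1$ is the normalization $\|e_1\|=1$. Let $\tilde F$ come from a second norm with the same $C_2,\ldots,C_n$. By the induction hypothesis, $F=\tilde F$ on the boundary of the orthant. If $F\neq\tilde F$, we may assume that $\lambda=\max F/\tilde F>1$. By homogeneity, this maximum is attained at an interior point.

Both $F$ and $\lambda\tilde F$ solve (\ref{MA}). Their Hessians are locally bounded, so by (\ref{MA}) they are locally uniformly negative definite. Take logarithms in the two equations and subtract. By the integral form of the mean value theorem, $w=F-\lambda\tilde F$ solves a linear equation as in Lemma \ref{smp}. It attains its maximum $0$ in the interior, so $w\equiv0$. This contradicts the boundary values.

Finally, the $\ell^s$ norm has $C_2=4/\sqrt{2-s}$, and these values cover $[4,\infty)$ as $s$ runs over $[1,2)$. The last assertion follows from uniqueness with $n=2$.
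\end{proof}

\section*{Appendix}
We add two remarks on condition (\ref{cond}). Put $x_i=z_i(a)/z_i(b)$. For the $\ell^1$ norm, \cite[Theorem 2.1]{GLY} assumes that $\prod(2-x_i)$ and $\prod(2-1/x_i)$ converge. Since
$$(2-x)(2-1/x)=1-2(x-1)^2/x,$$
this forces $\sum(x_i-1)^2<\infty$. Then $\sum(x_i-1)$ converges, and (\ref{cond}) follows. The converse fails: take geometrically decreasing weights with $x_i=\exp\{(-1)^i/\sqrt i\}$ for large $i$.

For the norms of Theorem \ref{main}, condition (\ref{cond}) can also be written in terms of the weights. Exchange two distant coordinates of $z=z(a)$ and use the symmetry of $v$. Lemma \ref{key}(iii) gives $|\beta_i-\beta_j|\leq K|z_i-z_j|^{2\alpha}$ for large $i,j$. Since $2\alpha>2-p$ and $\sum z_i^{2-p}<\infty$, the limit $\beta_\infty=\lim_i\beta_i$ exists and $\sum_i|\beta_i-\beta_\infty|<\infty$. Put $s(a)=\sigma(a)e^{\beta_\infty}$. By (\ref{az}), condition (\ref{cond}) holds if and only if
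$$\prod_{i=1}^\infty\frac{a_i/s(a)}{b_i/s(b)}$$
converges to a positive limit. Thus $\sigma$ scales the level and $s$ scales the weights. The two coefficients coincide for the $\ell^p$ norms. For the new norms we do not claim that $s$ can be replaced by $\sigma$.

\begin{thebibliography}{00}

\bibitem{BP}
R.F.Bass and E.A.Perkins, Countable systems of degenerate stochastic differential equations with applications to super-Markov chains, Electron. J. Probab., 9 (2004) 634--673.

\bibitem{CL}
S.Cerrai and A.Lunardi, Schauder theorems for Ornstein--Uhlenbeck equations in infinite dimension, arXiv:1901.01554 (2019).

\bibitem{DS}
J.-D.Deuschel and D.W.Stroock, Large Deviations, Academic Press, 1989.

\bibitem{DMW}
V.Dobri\'c, M.B.Marcus and M.Weber, The distribution of large values of the supremum of a Gaussian process, Ast\'erisque, 157--158 (1988) 95--127.

\bibitem{Ehrhard}
A.Ehrhard, Sym\'etrisation dans l'espace de Gauss, Math. Scand., 53 (1983) 281--301.

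\bibitem{GHT}
F.Gao, J.Hannig and F.Torcaso, Comparison theorems for small deviations of random series, Electron. J. Probab., 8 (2003) 21:1--17.

\bibitem{GLY}
F.Gao, Z.Liu and X.Yang, Comparison for upper tail probabilities of random series, arXiv:1302.2435 (2013).

\bibitem{GT}
D.Gilbarg and N.S.Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, 1983.

\bibitem{Gillespie}
T.A.Gillespie, Factorization in Banach function spaces, Indag. Math., 43 (1981) 287--300.

\bibitem{Kalton}
N.J.Kalton, Differentials of complex interpolation processes for K\"othe function spaces, Trans. Amer. Math. Soc., 333 (1992) 479--529.

\bibitem{LP}
G.Last and M.Penrose, Lectures on the Poisson Process, Cambridge University Press, 2018.

\bibitem{Lifshits}
M.A.Lifshits, Tail probabilities of Gaussian suprema and Laplace transform, Ann. Inst. H. Poincar\'e Probab. Statist., 30 (1994) 163--179.

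\bibitem{Linde}
W.Linde, Gaussian measure of large balls in $l_p$, Ann. Probab., 19 (1991) 1264--1279.

\bibitem{OS}
E.Odell and T.Schlumprecht, The distortion problem, Acta Math., 173 (1994) 259--281.

\bibitem{PF}
V.I.Piterbarg and V.R.Fatalov, The Laplace method for probability measures in Banach spaces, Russian Math. Surveys, 50 (1995) 1151--1239.

\bibitem{Talagrand}
M.Talagrand, Sur l'int\'egrabilit\'e des vecteurs gaussiens, Z. Wahrsch. Verw. Gebiete, 68 (1984) 1--8.

\end{thebibliography}
\end{document}
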